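\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{define}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sig}[1]{\langle #1\rangle}

\title{Discrete All-Pay Bidding Games with Binary Chip Counts\\ Are PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discrete all-pay bidding game, two players on a finite acyclic graph bid chips for every move and pay their bids to each other. Menz, Wang and Xie compute optimal play with a number of arithmetic operations polynomial in the size of the graph and the number $N$ of chips. We show that the dependence on $N$ cannot be made polylogarithmic unless $\mathrm P=\mathrm{PSPACE}$: with chip counts in binary, comparing the probability of winning with a given rational number is PSPACE-complete. Hardness holds for win-or-lose games with at most two options per player, and for additive error $N^{-\delta}$ with any fixed $\delta>0$. Under the Exponential Time Hypothesis, a positive power of $N$ is unavoidable. In the other direction, additive error $\epsilon$ can be achieved in time polynomial in the size of the graph, $\log N$ and $1/\epsilon$.
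\end{abstract}

\section{Introduction}

Suppose that Alice and Bob share $N$ chips and use them to decide who moves in a board game. Each turn they bid in secret, the higher bidder controls the move, and each hands his or her bid to the other. Only the difference of the bids matters, so the payoff matrix of a turn is Toeplitz. Menz, Wang and Xie \cite{MWX} used this to prove their Reverse Theorem, which obtains one player's optimal bid distribution by reading the other's backwards. It leads to an algorithm that takes $O(N^2\log N)$ arithmetic operations per turn. To solve a whole game with set of positions $V$, they work through all $(N+1)|V|$ pairs of a position and a chip count.

When only the higher bidder pays, as in Richman games \cite{LLPSU}, no such table is needed. Develin and Payne \cite{DP} describe each position by a threshold number of chips, found by averaging and rounding, so an acyclic game is solved in time polynomial in $|V|$ and $\log N$. Even with cycles and parity objectives, Avni and Sadhukhan \cite{AS} place the problem in $\mathrm{NP}\cap\mathrm{coNP}$ with $N$ in binary. Avni and Murra \cite{AM} recently proved PSPACE-hardness for single-pay games with an unbounded number of players, and they point out how weak the known lower bounds for two players are. For all-pay bids paid to a bank, Avni, Ibsen-Jensen and Tkadlec \cite{AIT} give an approximation scheme on acyclic graphs, with the error measured in the budget rather than in the probability of winning. We know of no published hardness result for the games of \cite{MWX}.

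Our aim is to show that the table cannot be replaced by an efficient shortcut. The obstacle is that the model contains very little with which to encode a problem. It has no rewards, chance moves or tests on the chips, every value is monotone in the chip count, and the players choose how many chips change hands. Any computation has to be carried out by the equilibria themselves.

\subsection{A Game with Five Chips}\label{sec:five}

A small example shows that equilibria can do arithmetic. Ties go to the player with more chips. Let $N=5$, and suppose that Bob must win $k+1$ bids in a row, while Alice needs only one. With three or more chips Alice wins at once. Let $y_k$ and $z_k$ be Bob's probabilities of winning when she has one chip and two chips, so that $y_0=z_0=1$.

When Alice has two chips and Bob needs more than one bid, he survives only by matching her bid exactly. Hence $z_{k+1}=z_k/3$. When she has one chip, neither player has reason to bid more than $1$. Bob's payoff matrix and its value are
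\[
\begin{pmatrix} y_k&0\\ z_k&y_k\end{pmatrix}
\qquad\text{and}\qquad y_{k+1}=\frac{y_k^2}{2y_k-z_k}.
\]
The ratio $\rho_k=z_k/y_k$ therefore follows the quadratic map $\rho_{k+1}=\rho_k(2-\rho_k)/3$. By induction its denominator in lowest terms is $3^{2^k-1}$. So the numbers $y_k=1,1,\frac35,\frac{81}{245},\dots$ have numerators $3^{2^k-k-1}$ in lowest terms.

Thus the exact value, written as a fraction, can have exponentially many digits even with five chips. For a lower bound that does not merely reflect the length of the answer, we should ask for a comparison or an approximation.

\subsection{Overview of Results}

Our main result, Theorem \ref{thm:hard}, turns a quantified Boolean formula with $n$ variables into a game with $n^{O(1)}$ positions and $N=2^{O(n)}$ chips. The truth of the formula decides whether Alice's probability of winning lies above or below a given rational number, by a margin of $N^{-\delta}$. We also show that values can be compared exactly in polynomial space. So evaluating a position and finding the better of two moves are both PSPACE-complete when chip counts are in binary. With no complexity assumption, we obtain games with $O(\log^2N)$ positions in which the best move changes $N^{\Omega(1)}$ times as the chip count varies.

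The lower bound needs both many chips and high accuracy. A value can be approximated within $\epsilon$ in time polynomial in $(|V|,N,\log\frac1\epsilon)$, and also in time polynomial in $(|V|,\log N,\frac1\epsilon)$. Unless $\mathrm P=\mathrm{PSPACE}$, it cannot be done in time polynomial in $(|V|,\log N,\log\frac1\epsilon)$.

The construction works just above the number of chips that Alice needs to have any chance of winning. Section \ref{sec:turns} solves three kinds of turn in that range. Two of them produce positions whose values are close to quartic polynomials in the chip count. In the third, both players bid only $0$ or $1$. Section \ref{sec:compute} stores information in small deviations from a quartic, which we call signals. The Simulation Theorem (\ref{thm:sim}) realizes circuits of signals as games. We then add signals, fold them to read digits of the chip count, and let the random transfer of one chip act as a quantifier. The folding is the familiar iteration of a tent map, used for neural networks by Telgarsky \cite{Tel} among others. Section \ref{sec:alg} gives the upper bounds.

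\section{Strategies near a threshold}\label{sec:turns}

We use the rules of \cite{MWX}. A game is a finite acyclic graph of \textbf{positions}. Alice wins at the terminal position $\cA$ and Bob wins at the terminal position $\cB$. Every other position has the form $G=\{X_1,\dots,X_p\mid Y_1,\dots,Y_q\}$ with $p,q\ge1$, where the $X_i$ are Alice's options and the $Y_i$ are Bob's. If Alice holds $a$ of the $N$ chips, she bids an integer $j\in[0,a]$, Bob bids an integer $i\in[0,N-a]$, and she is left with $a-j+i$ chips. The higher bidder decides which player must move. Tied bids go to the player with \textbf{advantage}, who is Alice if $a\ge N/2$ and Bob otherwise.

We write $G(a)$ for the \textbf{value}, Alice's probability of winning under optimal play. Thus $\cA(a)=1$ and $\cB(a)=0$. For $G$ as above, define pointwise
\[
X=\max_iX_i,\qquad Y=\min_iY_i,\qquad W=\max(X,Y),\qquad L=\min(X,Y).
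\]
Then $G(a)$ is the value of the matrix game, or \textbf{turn}, that pays $W(a-j+i)$ when Alice wins the bid and $L(a-j+i)$ when she loses it.

\begin{lemma}\label{lem:basic}
Consider the turn given by any nondecreasing functions $W\ge L\ge0$.
\begin{itemize}
\item[(a)] Its value is nondecreasing in $a$. In particular, every position has a nondecreasing value.
\item[(b)] Changing $W$ and $L$ by at most $e$ changes the value by at most $e$.
\item[(c)] If $W$ vanishes below $t$, then so does the value.
\end{itemize}
\end{lemma}

\begin{proof}
When $a$ increases, Alice gains a bid, Bob loses one, and advantage can pass only to Alice. No remaining payoff decreases, which gives (a). Part (b) holds for every matrix game. For (c), Bob bids $0$.
\end{proof}

In this section and the next, $N=2^{s+1}\theta$, where $s\ge1$ is an integer and $\theta$ is a power of two. The following coordinates will let us compare positions with different thresholds.

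\begin{define}
To each position $G$ that we construct we assign a \textbf{mesh}, a power of two $h\in[2^{-s},\theta]$ such that $G(a)=0$ for all $a<\theta/h$. For $x\in h\Z$ with $0\le x<\theta/3$ we write
\[
G[x]=G\Bigl(\frac{\theta+x}{h}\Bigr).
\]
\end{define}

One chip corresponds to a step of $h$ in $x$. If $h\ge1$, Bob has advantage at all these chip counts. Our first turn doubles the mesh and leaves small values almost unchanged. Its two-point strategies resemble those for ``win twice in a row'' in \cite{AIT}.

\begin{lemma}[Doubling]\label{lem:double}
If $Y_1$ and $Y_2$ have mesh $h\le\theta/2$, then $G=\{\cA\mid Y_1,Y_2\}$ has mesh $2h$, and
\[
G[x]=\frac{y}{1+y},\qquad\text{where } y=\min(Y_1[x],Y_2[x]).
\]
\end{lemma}

\begin{proof}
Here $W=1$ and $L=\min(Y_1,Y_2)$. Let $a<2\theta/(3h)$. Then Bob has advantage and $L$ vanishes on $[0,3a/2]$. Put $y=L(2a)$ and $v=y/(1+y)$, so that $(1-v)y=v$. Both claims follow from $G(a)=v$.

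Let Alice bid $a$ with probability $v$ and $0$ otherwise. If Bob bids less than $a$, her high bid earns $1$. If he bids at least $a$, her low bid earns at least $y$. Either way she gets at least $v$.

Let Bob bid $\lfloor a/2\rfloor$ with probability $v$ and $a$ otherwise. A bid $j\le a/2$ earns $0$ against the first and at most $y$ against the second. A bid $j>a/2$ earns at most $1$ against the first and $0$ against the second. Either way Alice gets at most $v$.
\end{proof}

To \textbf{double} $G$ is to form $\{\cA\mid G\}$. The position $\{\cA\mid\cB\}$ is won by the player with advantage, so it has mesh $2^{-s}$. Doubling it repeatedly gives \textbf{step positions} $H_h$ of every mesh $h$, with
\[
H_h[x]=\frac1{1+s+\log_2h}.
\]
Our second turn uses a step position to penalize high bids by Bob. The players then bid almost uniformly, as is common in all-pay games \cite{AJZ}, and the effect is a summation.

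\begin{lemma}[Summing]\label{lem:sum}
If $G$ has mesh $h\ge1$, then $G'=\{G\mid H_{h/2}\}$ has mesh $h$, and
\[
\frac{hS}{\theta+x\log_2N}\le G'[x]\le\frac{hS}{\theta-x},
\qquad\text{where } S=\sum_{y\in h\Z,\ 0\le y<x}G[y].
\]
\end{lemma}

\begin{proof}
The mesh is given by Lemma \ref{lem:basic}(c). Put $t=\theta/h$, $m=x/h$ and $a=t+m$, so that $S=\sum_{a'<a}G(a')$. Below $2t$ we have $W=G$ and $L=0$.

Let Bob bid uniformly from $\{0,\dots,t-m-1\}$. If he wins the bid, Alice has fewer than $2t$ chips and earns $0$. For a fixed bid of hers, his losing bids leave her with distinct chip counts below $a$. So she earns at most $S/(t-m)$.

For the lower bound we may assume $m\ge1$. Put $q=s+\log_2h$. By monotonicity,
\[
L(2t)\ge\min(G(a),1/q)\ge\min(S/m,1/q)\ge S/(qm).
\]
Let Alice give weight $qm$ to the bid $0$ and weight $1$ to each of $1,\dots,a$. Against a bid $i\le t$, her bids $i+1,\dots,i+m$ together collect $S$. Against $i>t$, her bid $0$ collects at least $qmL(2t)\ge S$. The total weight is $t+(1+q)m$, and $1+q\le\log_2N$.
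\end{proof}

In our third turn the move is worth slightly more than one chip. In the language of \cite{MWX}, the strategies have length two and are reverses of each other. We state the result for approximate payoffs because it will matter that errors do not grow. Let
\[
\gamma(w,l_0,l_1)=l_0+\frac{cd}{c+d},\qquad\text{where } c=w-l_0,\quad d=l_1-l_0.
\]
This function commutes with increasing affine changes of the payoffs, and
\begin{equation}\label{eq:grad}
\nabla\gamma=\frac{(d^2,\,2cd,\,c^2)}{(c+d)^2}.
\end{equation}

\begin{lemma}\label{lem:two}
Let $2\le a<N/2$, and let $\hat X,\hat Y$ be within $e$ of $X,Y$ on $\{a-2,\dots,a+1\}$. Put $c=\hat X(a-1)-\hat Y(a)$, $d=\hat Y(a+1)-\hat Y(a)$ and $d'=\hat X(a-1)-\hat X(a-2)$. Suppose that
\begin{equation}\label{eq:cond}
\hat X>\hat Y\text{ at these four points},\qquad c>0,\qquad d>0,\qquad c^2<dd'.
\end{equation}
Then $G(a)$ is within $e$ of $v=\gamma(\hat X(a-1),\hat Y(a),\hat Y(a+1))$.
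\end{lemma}

\begin{proof}
At the four points, $W$ and $L$ are within $e$ of $\hat X$ and $\hat Y$, so we compute with the latter. Let Alice bid $0$ and $1$ in the ratio $c:d$. She earns $v$ against each of the bids $0$ and $1$. Let Bob bid $0$ and $1$ in the ratio $d:c$. Then Alice's bids $0$ and $1$ each earn $v$, and her bid $2$ earns
\[
\hat Y(a)+c-\frac{dd'}{c+d}<\hat Y(a)+c-\frac{c^2}{c+d}=v.
\]
Against these strategies, Bob's bid $1$ and Alice's bid $2$ always win. Since the true $W$ and $L$ are nondecreasing, higher bids do no better.
\end{proof}

\section{Games That Compute}\label{sec:compute}

\subsection{Signals and Circuits}

We begin with an idealized system in which doubling and summing have no error. For a polynomial $P$, let $\Sigma_hP$ be the polynomial equal to $h\sum_{y\in h\Z,\,0\le y<x}P(y)$ at nonnegative multiples $x$ of $h$. For powers of two $1\le i\le j\le l$, put $Q_{i,j,l}=24\,\Sigma_l\Sigma_j\Sigma_i\Sigma_11$. The formulas for sums of powers give
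\begin{equation}\label{eq:Q}
Q_{i,j,l}=x^4-2(i+j+l)x^3+\bigl(j^2+l^2+3(ij+il+jl)\bigr)x^2-\bigl((i+j)l^2+j^2l+3ijl\bigr)x.
\end{equation}
In particular $C_h:=Q_{h,h,h}=x(x-h)(x-2h)(x-3h)$. For functions $f,X,Y$ of $x$, define
\[
P_hf(x)=x^4+4hx^3f(x),\qquad \Gamma_h(X,Y)(x)=\gamma\bigl(X(x-h),Y(x),Y(x+h)\bigr).
\]
One chip is worth about $4hx^3$, so $f$ measures in chips how far $P_hf$ is ahead of $x^4$. The polynomial $C_h$ is about $3/2$ chips behind.

Our only gate consists of two turns of the kind in Lemma \ref{lem:two}. To compute it, fix $x$, put $z=h/x$, and rescale all payoffs by $v\mapsto(v-x^4)/(4hx^3)$. Then $P_hf(x+jh)$ and $C_h(x+jh)$ become
\[
\frac{(1+jz)^4-1}{4z}+(1+jz)^3f(x+jh)
\qquad\text{and}\qquad
\frac{\prod_{i=0}^3(1+(j-i)z)-1}{4z}.
\]
These are polynomials in $z$ and $f(x+jh)$. At $z=0$ they equal $j+f(x+jh)$ and $j-\frac32$. Hence there is a fixed rational function $\Psi$ with
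\begin{equation}\label{eq:gate}
\Gamma_h\bigl(P_hf,\Gamma_h(P_hg,C_h)\bigr)(x)=x^4+4hx^3\,\Psi\bigl(f(x-h),g(x-h),g(x),h/x\bigr).
\end{equation}
Take $f=g=0$ and $z=0$. The inner turn at $x+jh$ has $c=\frac12$ and $d=d'=1$, and its output is $j-\frac76$. The outer turn then has $c=\frac16$ and $d=d'=1$. Both satisfy \eqref{eq:cond}. Using \eqref{eq:grad} we find
\[
\Psi(0)=-\tfrac{43}{42},\qquad
(\partial_1\Psi,\partial_2\Psi,\partial_3\Psi)(0)=\bigl(\tfrac{36}{49},\tfrac{16}{147},\tfrac4{441}\bigr).
\]
By continuity we can fix an absolute constant $\omega=2^r\ge128$ so large that the following hold with $\eta=2/\omega$.
\begin{itemize}
\item[(G1)] $\Psi$ is holomorphic, with $|\Psi|\le2$, near the closed complex polydisc of radius $\eta$ about $0$.
\item[(G2)] At real points of that polydisc, $\partial_1\Psi,\partial_2\Psi,\partial_3\Psi$ are each at least $\frac1{120}$ and have sum at most $1$.
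\item[(G3)] If $0<h/x\le\eta$, and $f,g$ take values in $[-\eta,\eta]$ at $x+jh$ for $|j|\le4$, then \eqref{eq:cond} holds for the outer turn of \eqref{eq:gate} at $x$ and for the inner turn at $x-2h,\dots,x+h$.
\end{itemize}
Constants in $O(\cdot)$ may depend on $\omega$.

Let $K$, the number of layers, be sufficiently large. For $0\le k\le K$ put
\[
R=\omega^{K+1},\qquad M=R^4,\qquad h_k=\omega^kR^3=\omega^{k-K-1}M,\qquad
J_k=\{x\in\mathbb R:|x-M|\le M/2-h_k\}.
\]
If $x\in J_{k+1}$ and $|j|\le4$, then $x+jh_k\in J_k$ and $h_k/x\le\eta$. For $f,g:J_k\to[-\eta,\eta]$ we may therefore define $\Phi_k(f,g):J_{k+1}\to[-\eta,\eta]$ by
\[
\Phi_k(f,g)(x)=\omega^{-1}\Psi\bigl(f(x-h_k),g(x-h_k),g(x),h_k/x\bigr).
\]
For $h=h_k$, the right side of \eqref{eq:gate} is $P_{h_{k+1}}\Phi_k(f,g)$. We write $\vee$ and $\wedge$ for maximum and minimum.

\begin{define}
The \textbf{signals} of layer $0$ are the four functions $f_0,f_1,g_0,g_1$ on $J_0$ given by
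\[
P_{h_0}f_0=Q_{2,2,2},\quad P_{h_0}f_1=Q_{1,2,2},\quad
P_{h_0}g_0=Q_{R^2,R^2,8R^2},\quad P_{h_0}g_1=Q_{2R^2,4R^2,4R^2}.
\]
A signal of layer $k+1$ is $\Phi_k(f\vee f',g)$ or $\Phi_k(f\wedge f',g)$, where $f,f',g$ are signals of layer $k$. A \textbf{circuit} is a list of signals, each of layer $0$ or defined in this way from earlier ones. A signal is \textbf{plain} if $f=f'$ at every step of its definition.
\end{define}

By \eqref{eq:Q}, the signals of layer $0$ are $O(1/R)$, even on the complex disc $|x-M|\le M/2$, and
\begin{equation}\label{eq:source}
f_1-f_0=\frac1{2h_0}\Bigl(1-\frac2x\Bigr)\Bigl(1-\frac4x\Bigr),\qquad
g_1-g_0=\frac1{2h_0}\cdot\frac{6M}x\Bigl(1-\frac{8R^2}x\Bigr).
\end{equation}
These two differences will be the inputs of our computation.

\subsection{From Circuits to Games}

The idealized system is accurate once there are enough chips. Set
\[
\theta=M^6,\qquad \kappa=\frac1{24(s+1)\theta^4}.
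\]

\begin{theorem}[Simulation Theorem]\label{thm:sim}
Suppose that $N=2^{s+1}\theta\le2^R$. From a circuit with $\sigma$ signals one can build, in time polynomial in $\sigma$ and $\log N$, a game with the following property. For every signal $u$ of the circuit, of layer $k$, there is a position $G_u$ of mesh $h_k$ with
\[
\bigl|G_u[x]/\kappa-P_{h_k}u(x)\bigr|\le1\qquad\text{for all }x\in J_k\cap h_k\Z.
\]
The game has $O(\sigma+K^2+\log N)$ positions, each player has at most two options at each, and every play lasts $O(\log N)$ turns.
\end{theorem}

\begin{proof}
We first realize $Q_{i,j,l}$ at a mesh $h$ with $l\le h\le M$. Start from $H_1$, for which $H_1[x]=1/(s+1)$, and apply Lemma \ref{lem:sum}. Then double up to mesh $h$, stopping to apply Lemma \ref{lem:sum} once at each of the meshes $i$, $j$ and $l$. Consider the range $0\le x\le2M$. Each of the four summations acts as the corresponding operator $\Sigma$ divided by $\theta$, with relative error $O(M\log N/\theta)$. After the first, all values are at most $x/(\theta-x)$, so each of the at most $\log_2M$ doublings has relative error $O(M/\theta)$. All terms are nonnegative, so the total relative error is $O(M\log N/\theta)=O(R/M^5)$. Since $Q_{i,j,l}=O(M^4)$, the resulting position $G$ satisfies
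\[
|G[x]/\kappa-Q_{i,j,l}(x)|=O(R/M).
\]
This provides the signals of layer $0$, and for each $k$ a position $F_k$ of mesh $h_k$ realizing $C_{h_k}$.

For $u=\Phi_k(f\vee f',g)$, form
\[
E=\{G_g\mid F_k\},\qquad U=\{G_f,G_{f'}\mid E\},
\]
and let $G_u$ be $U$ doubled $r$ times. Both $E$ and $U$ have mesh $h_k$ by Lemma \ref{lem:basic}(c). Suppose that $G_f,G_{f'},G_g,F_k$ have error at most $e\le1$ on $J_k$, in units of $\kappa$. By (G3), we may apply Lemma \ref{lem:two} first to $E$ and then to $U$. With \eqref{eq:gate}, this shows that $U[x]/\kappa$ is within $e$ of $P_{h_{k+1}}u(x)$ on $J_{k+1}\cap h_k\Z$. A doubling changes a value $y$ by at most $y^2$, so it adds $O(\kappa M^8)=O(M^{-16})$ to the error.

For $u=\Phi_k(f\wedge f',g)$, property (G2) gives $u=\Phi_k(f,g)\wedge\Phi_k(f',g)$. We take $\{\cA\mid\{G_f\mid E\},\{G_{f'}\mid E\}\}$ and double it $r-1$ times. The same estimates apply.

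After all layers the error is $O(R/M+KM^{-16})\le1$. We have used $O(\log N)$ step positions, $O(K)$ positions for each of $O(K)$ polynomials, and $O(1)$ positions per signal. A play passes through at most $K$ layers, one polynomial and the chain of step positions.
\end{proof}

The threshold in our reduction will come from a plain signal, so the reduction must be able to evaluate one. Direct recursion would visit exponentially many points, but analyticity lets us avoid this.

\begin{lemma}\label{lem:plain}
Given a circuit with $\sigma$ signals and a plain signal $u$ of layer $K$ in it, one can compute $u(M)$ within $M^{-5}$ in time polynomial in $\sigma$ and $K$.
\end{lemma}

\begin{proof}
By (G1) and induction, each plain signal of layer $k$ is holomorphic and bounded by $\eta$ on the disc $|x-M|\le M/2-h_k$. This disc contains the Bernstein ellipse of parameter $2$ about the real interval $I_k=\{|x-M|\le M/8-h_k\}$. Interpolation at $q+1$ Chebyshev points of $I_k$ therefore has error at most $4\eta2^{-q}$ on $I_k$, and it magnifies errors in the data by at most $1+\frac2\pi\ln(q+1)$ \cite[Theorems 8.2 and 15.2]{Tre}.

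Take $q=K^2$, and store a polynomial approximation on $I_k$ for each plain signal of layer $k$. If $x\in I_{k+1}$, then $x$ and $x-h_k$ lie in $I_k$. So we can evaluate $\Phi_k$ at the nodes of $I_{k+1}$ from the stored polynomials, truncating their values to $[-\eta,\eta]$. By (G2) this does not increase the error. We then interpolate, working with polynomially many bits. The errors satisfy $e_0\le2^{1-q}$ and $e_{k+1}\le qe_k+2^{1-q}$. Hence $e_K\le2^{2-q}q^K$, which is less than $M^{-5}=2^{-O(K)}$.
\end{proof}

\subsection{Arithmetic with Signals}

In the early layers, all signals are close to one another, so the gate acts almost linearly on their differences. Call a function $\phi\ge0$ on $(0,\infty)$ \textbf{slow} if $\phi(x)$ is nonincreasing and $x\phi(x)$ is nondecreasing. The functions $0$, $1$ and
\[
\tau(x)=6M/x
\]
are slow. So are sums, positive multiples, maxima and minima of slow functions. We write $u\sim_\rho\phi$ if $\exp(-\rho)\phi\le u\le\exp(\rho)\phi$ on the domain of $u$.

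\begin{lemma}\label{lem:linear}
There are numbers $\mu_k,\nu_k\ge1/(120\omega)$ satisfying
\begin{equation}\label{eq:commute}
\mu_{k+1}\nu_k=\nu_{k+1}\mu_k\exp(O(\omega^{-k}))
\end{equation}
with the following property. Let each of $f,f^\circ,g,g^\circ$ be a maximum or minimum of signals of layer $k$, and let $\phi,\psi$ be slow. If $f-f^\circ\sim_\rho\phi$ and $g-g^\circ\sim_\rho\psi$, then
\[
\Phi_k(f,g)-\Phi_k(f^\circ,g^\circ)\sim_{\rho'}\mu_k\phi+\nu_k\psi,\qquad \rho'=\rho+O(\omega^{k-K}).
\]
\end{lemma}

\begin{proof}
Let $c_0=0$ and $c_{k+1}=\Psi(\xi_k)/\omega$, where $\xi_k=(c_k,c_k,c_k,0)$. Put
\[
\mu_k=\partial_1\Psi(\xi_k)/\omega,\qquad \nu_k=(\partial_2\Psi+\partial_3\Psi)(\xi_k)/\omega.
\]
By (G1) and (G2), $|c_k|\le\eta$ and $|c_{k+1}-c_k|\le\omega^{-k}$. The logarithms of the three partial derivatives are Lipschitz on $[-\eta,\eta]^4$, which gives \eqref{eq:commute}.

Let $e_k$ be the supremum of $|u-c_k|$ over the signals $u$ of layer $k$. Then $e_0=O(\omega^{-K})$. By (G2) and $h_k/x=O(\omega^{k-K})$, we have $e_{k+1}\le e_k/\omega+O(\omega^{k-K})$. Hence $e_k=O(\omega^{k-K})$.

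By the mean value theorem, the difference in the statement equals
\[
\omega^{-1}\bigl[\partial_1\Psi\cdot(f-f^\circ)(x-h_k)+\partial_2\Psi\cdot(g-g^\circ)(x-h_k)+\partial_3\Psi\cdot(g-g^\circ)(x)\bigr],
\]
with the derivatives taken within $O(\omega^{k-K})$ of $\xi_k$. Replacing them by their values at $\xi_k$ costs a factor $\exp(O(\omega^{k-K}))$. So does replacing $\phi(x-h_k)$ and $\psi(x-h_k)$ by $\phi(x)$ and $\psi(x)$, because a slow function satisfies $\phi(x)\le\phi(x-h)\le\phi(x)\,x/(x-h)$. All three terms are nonnegative, and the claim follows.
\end{proof}

The weights $\mu_k$ and $\nu_k$ are unequal. By \eqref{eq:commute}, however, two signals receive almost the same weight if they pass through the two inputs of the gate in opposite orders. This lets us add.

\begin{define}
A \textbf{program} starts with the list of functions $0,1,\tau$ and proceeds in rounds, each producing a new list that again begins with $0$. In a sum round, each new entry is a sum of two old entries. In a comparison round, each is a maximum or minimum of two old entries. An entry $\phi$ is copied as $\phi+0$ or $\phi\vee\phi$. The \textbf{width} is the greatest length of a list.
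\end{define}

Differences of signals shrink from layer to layer, and we measure them against
\[
\delta_k=\frac{(120\omega)^{-k}}{2h_0}.
\]

\begin{prop}\label{prop:program}
Suppose a program has $m$ rounds and width $w$. Let $n\ge1$, $K\ge8n+2m+2$ and $k^*=K-4n$. One can build in polynomial time a circuit with $O(wK)$ signals that has a signal $\sig\phi$ of layer $k^*$ for each entry $\phi$ of the final list, such that
\[
\sig\phi-\sig0\sim_\rho\lambda\phi,\qquad \rho=O(\omega^{-4n}),
\]
for a single number $\lambda\ge\delta_{k^*}$. If $\phi$ is computed by sums and copying alone, then $\sig\phi$ is plain.
\end{prop}

\begin{proof}
By \eqref{eq:source}, we have $f_1-f_0\sim_\rho\lambda$ and $g_1-g_0\sim_\rho\lambda\tau$, with $\lambda=\delta_0$ and $\rho=O(R^{-2})$. We first wait until the error in \eqref{eq:commute} is small. A waiting layer replaces each of the four signals $u$ by $\Phi_k(u,f_0)$, keeping their names. By Lemma \ref{lem:linear}, it multiplies $\lambda$ by $\mu_k$. We wait just long enough for the construction below to end at layer $k^*$, which means at least $4n$ layers.

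For signals $u,u'$ of layer $k$, and a fixed plain signal $u^\circ$ of that layer, define
\[
u\oplus u'=\Phi_{k+1}\bigl(\Phi_k(u^\circ,u),\ \Phi_k(u',u^\circ)\bigr).
\]
Suppose that $u-\bar u\sim_\rho\lambda\phi$ and $u'-\bar u'\sim_\rho\lambda\psi$, with $\phi,\psi$ slow. Lemma \ref{lem:linear} compares $u\oplus u'-\bar u\oplus\bar u'$ with $\lambda(\mu_{k+1}\nu_k\phi+\nu_{k+1}\mu_k\psi)$. So \eqref{eq:commute} gives
\[
u\oplus u'-\bar u\oplus\bar u'\sim_{\rho'}\mu_{k+1}\nu_k\lambda\,(\phi+\psi),\qquad
\rho'=\rho+O(\omega^{k-K}+\omega^{-k}).
\]

The initial list is now represented by $\sig0=f_0\oplus g_0$, $\sig1=f_1\oplus g_0$ and $\sig\tau=f_0\oplus g_1$. In a sum round we represent $\phi+\psi$ by $\sig\phi\oplus\sig\psi$. In a comparison round we represent $\phi\vee\psi$ by $\Phi_k(\sig\phi\vee\sig\psi,\sig0)$, and likewise for minima. Lemma \ref{lem:linear} applies here because $(\sig\phi\vee\sig\psi)-\sig0\sim_\rho\lambda(\phi\vee\psi)$. The entry $0$ is copied like any other.

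Each layer multiplies $\lambda$ by at least $1/(120\omega)$. The final $\rho$ is at most
\[
O(R^{-2})+\sum_{k<k^*}O(\omega^{k-K})+\sum_{k\ge4n}O(\omega^{-k})=O(\omega^{-4n}).\qedhere
\]
\end{proof}

\subsection{Quantified Formulas}

The last $4n$ layers will evaluate a formula in $n$ variables, where $n$ is sufficiently large. Call $k=K-3i+1$, for $1\le i\le n$, the $i$th \textbf{branching} layer. For $\beta\in\{0,1\}^n$, set $x_K(\beta)=M$, and for $k^*\le k<K$ set
\[
x_k(\beta)=\begin{cases}
x_{k+1}(\beta)-\beta_ih_k&\text{if $k$ is the $i$th branching layer},\\
x_{k+1}(\beta)-h_k&\text{otherwise}.
\end{cases}
\]
These points lie in $[M-h_K,M]\cap h_k\Z\subset J_k$. We read $\beta$ as a truth assignment by declaring the variable $v_i$ true when $\beta_i=\beta_{i-1}$, where $\beta_0=0$. Changing $\beta_i$ changes $v_i$ and leaves $v_1,\dots,v_{i-1}$ alone. Our first task is to recover the assignment from the chip count.

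\begin{lemma}\label{lem:bits}
For a suitable $K=O(n)$, one can build in polynomial time a circuit with $O(n^2)$ signals containing, in layer $k^*=K-4n$, a plain signal $Z$ and a signal $u_\ell$ for every literal $\ell$ in $v_1,\dots,v_n$. At each point $x_{k^*}(\beta)$, we have $u_\ell\ge Z+\delta_{k^*}$ if $\ell$ is true and $u_\ell\le Z-\delta_{k^*}$ if $\ell$ is false.
\end{lemma}

\begin{proof}
Put $y=x/h_{k^*}$, $w_i=\omega^{4n-3i+1}$ and $\varepsilon_i=(-1)^{\beta_i}$. At $x=x_{k^*}(\beta)$ we have
\[
2y=T+\sum_{i=1}^n\varepsilon_iw_i,
\]
where $T\le2\omega^{4n+1}$ is a positive integer depending only on $n$. Define functions of $x$ by
\[
p_1=2y,\qquad q_1=T,\qquad p_{i+1}=p_i\vee q_i,\qquad q_{i+1}=(p_i\wedge q_i)+w_i.
\]
Then $d_i=p_i-q_i$ satisfies $d_{i+1}=|d_i|-w_i$. Since $w_i>2\sum_{j>i}w_j$, induction gives
\[
d_i=\varepsilon_{i-1}\sum_{j\ge i}\varepsilon_jw_j\qquad\text{at }x_{k^*}(\beta).
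\]
At that point $|d_i|\ge w_n=\omega^{n+1}$, and $d_i$ is positive exactly when $v_i$ is true.

A program cannot subtract, so we add a common term $t=2y+T+\sum_jw_j$. Since $p_i+q_i=2y+T+\sum_{j<i}w_j$, we have
\[
t+d_i=2p_i+\sum_{j\ge i}w_j,\qquad t-d_i=2q_i+\sum_{j\ge i}w_j.
\]
Now multiply all these functions by $\tau$. The function $\tau y$ is the integer constant $6\omega^{4n+1}$, and the other constants become integer multiples of $\tau$. All the integers have $O(n)$ bits, so these multiples are obtained by $O(n)$ rounds of doubling and adding. Thus a program with $O(n)$ rounds and width $O(n)$, whose instructions depend only on $n$, computes $\tau t$ and all the $\tau(t\pm d_i)$. It computes $\tau t$ by sums and copying alone.

Apply Proposition \ref{prop:program} with the least permitted $K$, and let $Z=\sig{\tau t}$. Since $|d_i|\le t=O(\omega^{4n})$,
\[
\sig{\tau(t\pm d_i)}-Z=\lambda\tau\,(\pm d_i+O(1)).
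\]
At our points $\lambda\tau\ge\delta_{k^*}$ and $|d_i|\ge\omega^{n+1}$. So the two signals $\sig{\tau(t\pm d_i)}$ serve for $v_i$ and $\neg v_i$.
\end{proof}

It is noted in \cite{MWX} that the best move may depend on the chip counts. We can already see how strongly.

\begin{corollary}\label{cor:switch}
For infinitely many $N$ there is a game with $O(\log^2N)$ positions, two of which, $G$ and $G'$, are such that $G(a)-G'(a)$ changes sign $N^{\Omega(1)}$ times as $a$ runs from $0$ to $N$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:sim}, with $s=1$, to the signals for $v_n$ and $\neg v_n$. Then $N=2^{\Theta(n)}$. At $x=x_{k^*}(\beta)$ their idealized values differ by at least $8h_{k^*}x^3\delta_{k^*}>2$, so the true values are ordered in the same way. The points $x_{k^*}(\beta)$ decrease in the lexicographic order of $\beta$, and changing $\beta_n$ reverses the sign. This gives at least $2^{n-1}$ changes.
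\end{proof}

In the remaining layers we need no linear approximation. We use only that the gate is strictly increasing and reads its inputs at known points.

\begin{theorem}\label{thm:hard}
Fix $\delta>0$. From a quantified Boolean formula $\mathsf Q_1v_1\cdots\mathsf Q_nv_n\,\varphi$, with $\varphi$ in 3-CNF, one can compute in polynomial time a game with $n^{O(1)}$ positions, a position $G$, integers $a\le N=2^{O(n)}$ and a rational number $p$ such that
\[
G(a)>p+N^{-\delta}\ \text{ if the formula is true},\qquad
G(a)<p-N^{-\delta}\ \text{ if it is false}.
\]
Each player has at most two options at each position, and every play lasts $O(n)$ turns. The implied constants depend only on $\delta$.
\end{theorem}

\begin{proof}
By adding unused variables we may assume that $n$ is large. Start with the circuit of Lemma \ref{lem:bits}, and define plain signals $Z_{k^*}=Z$ and $Z_{k+1}=\Phi_k(Z_k,Z_k)$. Say that a signal $u$ of layer $k$ \emph{represents} a Boolean function $\chi$ of $\beta$ if, at each point $x_k(\beta)$,
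\[
u=Z_k\ \text{ when $\chi(\beta)$ is false},\qquad u\ge Z_k+\delta_k\ \text{ when $\chi(\beta)$ is true}.
\]
Suppose that $u,u'$ represent $\chi,\chi'$. Property (G2) gives two rules.
\begin{itemize}
\item[(i)] If $k$ is not branching, then $\Phi_k(u\vee u',Z_k)$ represents $\chi\vee\chi'$, and $\Phi_k(u\wedge u',Z_k)$ represents $\chi\wedge\chi'$. Indeed, at $x_{k+1}(\beta)$ the gate reads its first input only at $x_k(\beta)$.
\item[(ii)] If $k$ is the $i$th branching layer, then $\Phi_k(Z_k,u)$ represents $\exists\beta_i\,\chi$. Indeed, at $x=x_{k+1}(\beta)$ the gate reads its second input at $x$ and $x-h_k$. These are the points $x_k$ for the two choices of $\beta_i$.
\end{itemize}

For the same reason as in (i), the signal $\Phi_{k^*}(u_\ell\vee Z,Z)$ represents the literal $\ell$. After deleting repetitions, $\varphi$ has $O(n^3)$ clauses, so it is a formula of depth $O(\log n)$ in the literals with binary $\vee$ and $\wedge$. Rule (i) also lets us copy a function to the next layer. So by layer $K-3n=k^*+n$ we can represent $\varphi$ and all the literals.

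Let $\chi_i=\mathsf Q_{i+1}v_{i+1}\cdots\mathsf Q_nv_n\,\varphi$, a function of $v_1,\dots,v_i$. Suppose that layer $K-3i$ represents $\chi_i$ and the literals in $v_1,\dots,v_i$. Use (i) to form $\chi_i\wedge v_i$ and $\chi_i\wedge\neg v_i$. Applying (ii) to these gives
\[
\chi_i(v_1,\dots,v_{i-1},\text{true})\qquad\text{and}\qquad\chi_i(v_1,\dots,v_{i-1},\text{false}).
\]
Use (i) again to combine them into $\chi_{i-1}$. The literals in $v_1,\dots,v_{i-1}$ do not depend on $\beta_i$, so they can be carried through all three layers. By induction, some signal $u$ of layer $K$ represents the truth value $\chi_0$.

Apply Theorem \ref{thm:sim} with $2^s=M^{\lceil25/\delta\rceil}$. Then $N=2^{O(n)}\le2^R$ and $\kappa\ge M^{-25}\ge N^{-\delta}$. Take $G=G_u$ and $a=(\theta+M)/h_K$. By Lemma \ref{lem:plain} we can compute a rational number $\zeta$ within $1$ of $P_{h_K}Z_K(M)$. If the formula is false, then $G(a)/\kappa\le\zeta+2$. If it is true, then
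\[
G(a)/\kappa\ge\zeta-2+4h_KM^3\delta_K=\zeta-2+2M^3\,120^{-K}\ge\zeta-2+M^2.
\]
So $p=\kappa(\zeta+M^2/2)$ has the required property.
\end{proof}

\section{Computing the Value}\label{sec:alg}

We now show that Theorem \ref{thm:hard} identifies the right complexity class, and that its small margin is necessary.

\subsection{Exact Values}

With $N$ in binary, a turn is a linear program of exponential size. Polynomial space suffices because the approach of \cite[Theorems 2.3 and 3.5]{MWX} replaces that program by linear algebra. Those theorems assume that an extra chip is always strictly better, so we prove the variant that we need.

Suppose that Alice has advantage; otherwise exchange the players. Put $b=N-a\le a$. Let $\alpha_{j-i}$ be the payoff when she bids $j$ and Bob bids $i$, and let $\Delta_d=\alpha_d-\alpha_{d-1}$. Since $W$ and $L$ are nondecreasing, $\Delta_d\le0$ for $d\ne0$. For $0\le k\le b$ put $T_k=(\Delta_{j-i})_{0\le i,j<k}$, with $\det T_0=1$.

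\begin{lemma}\label{lem:formula}
Let $\ell$ be the least $k\le b$ with $\det T_k\le0$, or $b+1$ if there is none. The equations $s_{\ell-1}=1$ and $\sum_{j=0}^{\ell-1}\Delta_{j-i}s_j=0$ for $0\le i\le\ell-2$ have a unique solution, and the value of the turn is $\sum_j\alpha_js_j\big/\sum_js_j$.
\end{lemma}

\begin{proof}
A matrix with nonpositive off-diagonal entries and positive leading principal minors has a nonnegative inverse \cite[Chapter 6, Theorem 2.3]{BP}. Applied to $T_{\ell-1}$, this shows that the solution exists and is unique and nonnegative.

Let $\pi(i)=\sum_j\alpha_{j-i}s_j$ for $\ell-1-a\le i\le b$, so that $\pi(i)-\pi(i+1)=\sum_j\Delta_{j-i}s_j$. This is zero for $0\le i\le\ell-2$. It is nonpositive for $i<0$ and for $i\ge\ell$, since $\Delta_0$ does not occur. For $i=\ell-1<b$ it is the Schur complement $\det T_\ell/\det T_{\ell-1}\le0$. Thus $\pi$ is nondecreasing and $\pi(0)=\pi(\ell-1)$.

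If Alice bids $j$ with weight $s_j$, she collects $\pi(i)\ge\pi(0)$ against any bid $i$. If Bob bids $i$ with the reversed weight $s_{\ell-1-i}$, any bid $j$ of hers collects $\pi(\ell-1-j)\le\pi(0)$. Dividing by the total weight gives the value.
\end{proof}

\begin{theorem}\label{thm:pspace}
With chip counts in binary, a value can be compared exactly with a rational number, or with another value, in polynomial space.
\end{theorem}

\begin{proof}
Order the positions so that each comes after its options. Consider the map that takes a table of the values of the first few positions, at all chip counts, and appends those of the next position. We store values as fractions, not necessarily reduced. Let $S\ge N+1$ be the length of the table. After multiplication by the product of all denominators, the payoffs are integers of $O(S)$ bits. By Lemma \ref{lem:formula} and Cramer's rule, each new value is a quotient of integers with $O((N+1)S)$ bits. The new table has length $O((N+1)^2S)$, so every table has length $(N+2)^{O(|V|)}$.

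The map uses a bounded number of stages of integer comparisons, iterated sums, iterated products and determinants. These operations are in uniform NC \cite{Cook}, and hence computable in polylogarithmic space \cite{Bor}. So any bit of the new table can be found in space polynomial in $|V|$ and $\log N$, given access to bits of the old one. We compose the at most $|V|$ maps, and the final comparison, by recomputing each bit when it is requested. Their space requirements add.
\end{proof}

\subsection{Approximate Values}

At low accuracy, a monotone function has only a few steps. We combine this with the method of multiplicative weights for matrix games \cite{FS}. Beaglehole, Hopkins, Kane, Liu and Lovett \cite{BHKLL} used the same two ingredients for Colonel Blotto games with exponentially many soldiers.

\begin{theorem}\label{thm:approx}
A value can be approximated deterministically within $\epsilon$ in time polynomial in $(|V|,N,\log\frac1\epsilon)$, and also in time polynomial in $(|V|,\log N,\frac1\epsilon)$.
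\end{theorem}

\begin{proof}
For the first bound, fill in the table using Lemma \ref{lem:formula}, rounding each entry down to a multiple of $1/q$, where $q=\lceil2|V|/\epsilon\rceil$. Rounding preserves monotonicity, and errors only add by Lemma \ref{lem:basic}(b).

For the second bound, store for each position a nondecreasing function with values in $\{0,\frac1q,\dots,1\}$, by listing its jumps. The stored functions of the options give functions $W\ge L$ of the same kind. Let $F(a)$ be the value of their turn. It suffices to find a function of this kind within $2/q$ of $F$.

First fix $a$. The payoff $\alpha_d$ is constant on each of $O(q)$ intervals of $d$. Run $T=4q^2\lceil\log_2(N+2)\rceil$ rounds. In round $t$, Alice bids $j$ with probability proportional to
\[
(1+q^{-2})^{\,q\sum_{t'<t}\alpha_{j-i_{t'}}},
\]
and $i_t$ is a best reply for Bob. This is exponential weighting at rate $\lambda=q\ln(1+q^{-2})\in[\frac1{2q},\frac1q]$. By \cite[Theorem 2.2]{CBL}, her average expected payoff $\hat F(a)$ satisfies
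\[
\hat F(a)\ge\max_j\frac1T\sum_t\alpha_{j-i_t}-\frac{\ln(a+1)}{\lambda T}-\frac\lambda8\ge F(a)-\frac1q.
\]
Also $\hat F(a)\le F(a)$, because Bob plays best replies. The weights are rational numbers of polynomial length, and they are constant on each of $O(qT)$ intervals. The expected payoff against a bid $i$ is a linear combination of the numbers $|I\cap(I'+i)|$, where $I$ is an interval of constant weight and $I'$ is an interval of constant payoff. It is therefore piecewise linear in $i$, with $O(q^2T)$ explicit breakpoints. So best replies, and hence $\hat F(a)$, can be computed exactly in polynomial time.

Now put $\hat F(-1)=-\infty$ and $\hat F(N+1)=+\infty$. For each $k=1,\dots,q$, bisection finds an $a_k$ with $\hat F(a_k-1)<k/q\le\hat F(a_k)$. This does not require $\hat F$ to be monotone. Store the function $a\mapsto k/q$, where $k$ is the largest index with $a_k\le a$, or $0$ if there is none. Since $F$ is nondecreasing, $k/q\le F(a)\le(k+2)/q$, as required.
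\end{proof}

\subsection{Complexity}

We finish by putting the bounds together. The Exponential Time Hypothesis \cite{IP} asserts that, for some $c_0>0$, 3-SAT with $n$ variables cannot be decided in time $2^{c_0n}n^{O(1)}$.

\begin{theorem}\label{thm:main}
Consider two-player discrete all-pay bidding games on acyclic graphs, with chip counts in binary, and fix $\delta>0$.
\begin{itemize}
\item[(1)] Deciding whether $G(a)\ge p$ for a given rational $p$ is PSPACE-complete under polynomial-time many-one reductions. So is deciding whether $G(a)>G'(a)$ for two given positions.
\item[(2)] Approximating $G(a)$ within $N^{-\delta}$ is PSPACE-hard.
\item[(3)] Under the Exponential Time Hypothesis, there is a $c>0$ such that no algorithm approximates $G(a)$ within $N^{-\delta}$ in time $N^c|V|^{O(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Deciding quantified 3-CNF formulas is PSPACE-complete \cite{Sto}. Theorems \ref{thm:hard} and \ref{thm:pspace} therefore give (2) and the first claim of (1). For the second claim, evaluate the formula and its negation in the same circuit. This is possible because $\neg\varphi$ also has depth $O(\log n)$ in the literals. Exactly one of the two resulting values exceeds $p$. For (3), use only existential quantifiers and recall that $N=2^{O(n)}$ and $|V|=n^{O(1)}$.
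\end{proof}

Under the Exponential Time Hypothesis, then, an algorithm that stays polynomial in $|V|$ may lower the power of $N$ in the running time of \cite{MWX}, but cannot replace it by $N^{o(1)}$. Our constant $c$ is very small, and we have not determined the best exponent.

\begin{thebibliography}{99}

\bibitem{AIT} G. Avni, R. Ibsen-Jensen and J. Tkadlec. All-pay bidding games on graphs. \emph{Proc. AAAI} 34 (2020), 1798--1805.

\bibitem{AJZ} G. Avni, I. Jecker and Dj. \v{Z}ikeli\'c. Infinite-duration all-pay bidding games. \emph{Proc. SODA}, 2021. arXiv:2005.06636.

\bibitem{AM} G. Avni and F. Murra. Multi-player discrete-bidding games; determinacy, equilibria, and complexity. arXiv:2607.27456, 2026.

\bibitem{AS} G. Avni and S. Sadhukhan. Computing threshold budgets in discrete-bidding games. arXiv:2210.02773, 2022.

\bibitem{BHKLL} D. Beaglehole, M. Hopkins, D. Kane, S. Liu and S. Lovett. Sampling equilibria: fast no-regret learning in structured games. \emph{Proc. SODA}, 2023. arXiv:2201.10758.

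\bibitem{BP} A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{Bor} A. Borodin. On relating time and space to size and depth. \emph{SIAM J. Comput.} 6 (1977), 733--744.

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{Cook} S. A. Cook. A taxonomy of problems with fast parallel algorithms. \emph{Information and Control} 64 (1985), 2--22.

\bibitem{DP} M. Develin and S. Payne. Discrete bidding games. \emph{Electron. J. Combin.} 17 (2010), R85.

\bibitem{FS} Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econom. Behav.} 29 (1999), 79--103.

\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62 (2001), 367--375.

\bibitem{LLPSU} A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist and D. H. Ullman. Combinatorial games under auction play. \emph{Games Econom. Behav.} 27 (1999), 229--264.

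\bibitem{MWX} M. Menz, J. Wang and J. Xie. Discrete all-pay bidding games. arXiv:1504.02799, 2015.

\bibitem{Sto} L. J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3 (1976), 1--22.

\bibitem{Tel} M. Telgarsky. Benefits of depth in neural networks. \emph{Proc. COLT}, 2016.

\bibitem{Tre} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\end{thebibliography}

\end{document}
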